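# A Short Proof of a Corrected Warm-start Criterion for Convex Quadratic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The main theorem of Heermann, Weyers & Fliege asserts that a warm start for a perturbed convex quadratic problem succeeds once the duality measure exceeds a threshold quadratic in the condition number. We show that this threshold alone is not sufficient, and we give a short, self-contained proof of a corrected theorem. The same proof yields the original assertion, with a smaller threshold, if the unperturbed problem is linear, if only the linear term is perturbed, or if the iterate satisfies the norm bound on which the original argument relies. For general perturbations of the quadratic term that preserve convexity, the fourth power of the condition number suffices, and no smaller power does.

## 1 Introduction

Scalarizing a convex quadratic multicriteria problem produces many quadratic programs with the same constraints and similar objective functions. An interior-point iterate for one of them can often be turned into a starting point for the next by solving one linear system. The question is how large the duality measure must be for this *warm-start point* to remain near the central path.

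Corrections of this kind were analyzed for linear problems by Yıldırım & Todd [10] and Yıldırım & Wright [11], and for quadratic problems by Fliege & Heseler [3]. Heermann, Weyers & Fliege [6] treat infeasible iterates, and their main result, Theorem 12, gives a threshold in terms of a condition number. Their route passes through an explicit solution of the linear system, a theorem of Forsgren & Sporre [4] on weighted least-squares operators, and a bound on the primal iterate. The last two proofs in the chain are deferred to [3]. We know of no other proof.

Here, a single inner product replaces both the explicit solution and the theorem from [4]. What remains is to bound the primal iterate, and the bound used in [6] turns out to be wrong. In fact, **Theorem 12 of [6], read as a sufficient condition on the duality measure, is false**, so it cannot be proved at its printed strength. We prove it unchanged in the three cases named in the abstract. For general convex data we prove two repaired versions, one of which changes only the definition of one constant.

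Section 2 fixes the notation and states the assertion of [6]. Section 3 contains the whole proof of the corrected theorem and uses only elementary linear algebra. The counterexample, which also shows that our exponents are optimal, is in Section 4. Section 5 draws a consequence for bicriteria problems.

## 2 Warm-start Points

### 2.1 The Problem

A data instance $d=(A,b,Q,c)$ describes the problem

$$\min\ \tfrac12x^TQx+c^Tx\qquad\text{s. t.}\quad Ax=b,\ x\ge0 .$$

We perturb it by $\Delta d=(0,0,\Delta Q,\Delta c)$. Two assumptions are in force throughout.

1. The matrix $A\in\mathbb R^{m\times n}$, $m\ge1$, has full row rank.
2. Both $Q$ and $\tilde Q:=Q+\Delta Q$ are symmetric and positive semidefinite.

All matrix norms are induced norms, and

$$\|d\|_2:=\max\{\|A\|_2,\|b\|_2,\|Q\|_2,\|c\|_2\},\qquad \|\Delta d\|_\infty:=\max\{\|\Delta c\|_\infty,\|\Delta Q\|_\infty\}.$$

A point $w=(x,\lambda,s)$ with $(x,s)>0$ has duality measure $\mu:=x^Ts/n$ and residuals

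$$r_b:=Ax-b,\qquad r_c:=-Qx+A^T\lambda+s-c .$$

Let $\eta$ be the value of $\|(r_b,r_c)\|_2/\mu$ at the starting point of the interior-point method, and put

$$\mathcal N_{-\infty}(\gamma,\beta):=\{w\mid (x,s)>0,\ \|(r_b,r_c)\|_2\le\eta\beta\mu,\ x_is_i\ge\gamma\mu\ \text{ for all } i\}.$$

The set $\tilde{\mathcal N}_{-\infty}(\gamma,\beta)$ is defined likewise, with the same $\eta$ and with residuals taken for $d+\Delta d$. We fix parameters

$$0<\gamma<\gamma_0<1,\qquad \beta_0\ge1,\qquad \theta:=\gamma/\gamma_0,\qquad \beta:=\beta_0/\theta .$$

With $X:=\operatorname{diag}(x)$ and $S:=\operatorname{diag}(s)$, the warm-start point is $\tilde w=(\tilde x,\tilde\lambda,\tilde s):=w+\Delta w$, where

$$\begin{bmatrix}-\tilde Q&A^T&I\\A&0&0\\S&0&X\end{bmatrix}\begin{bmatrix}\Delta x\\\Delta\lambda\\\Delta s\end{bmatrix}=\begin{bmatrix}g\\0\\0\end{bmatrix},\qquad g:=\Delta c+\Delta Qx. \tag{1}$$

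This system is uniquely solvable, because $\tilde Q+X^{-1}S$ is positive definite and $A$ has full row rank. Its first two block rows say that the residuals of $\tilde w$ for $d+\Delta d$ equal those of $w$ for $d$. We write $\tilde\mu$ for the duality measure of $\tilde w$.

### 2.2 The Original Criterion

The condition number used in [6] is modeled on that of Renegar [8]. Let $\mathcal L$ be the set of instances that have a point with $(x,s)>0$ and zero residuals. Our point $w$ shows that

$$\hat d:=(A,\hat b,Q,\hat c):=(A,\,b+r_b,\,Q,\,c+r_c)\in\mathcal L .$$

Let $\rho$ be the distance from $\hat d$ to the boundary of $\mathcal L$. The quadratic block of an instance may range over all matrices, all symmetric ones, or all symmetric positive semidefinite ones. Our results hold under each convention.

A segment from $\hat d$ to an instance outside $\mathcal L$ meets the boundary, so

$$\rho\le\|d'-\hat d\|_2\qquad\text{for all } d'\notin\mathcal L. \tag{2}$$

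We abbreviate

$$\nu:=\|\hat d\|_2,\qquad t:=|\hat c^Tx+x^TQx|,\qquad \xi:=1+t/\nu,\qquad \mathcal C:=\nu/\rho ,$$

and assume $\rho>0$ wherever the condition number $\mathcal C$ occurs. Taking $d'=0$ in (2) gives $\mathcal C\ge1$. Note that $\xi\mathcal C=\mathcal C+t/\rho$.

In this notation, Theorem 12 of [6] asserts that $w\in\mathcal N_{-\infty}(\gamma_0,\beta_0)$ and

$$\mu\ \ge\ \frac{2\|\Delta d\|_\infty}{\gamma_0(1-\theta)}\;n^{1/2}\,\psi(A)\,\xi^2\mathcal C^2 \tag{3}$$

imply $\tilde w\in\tilde{\mathcal N}_{-\infty}(\gamma,\beta)$. There, $\tilde Q$ is a nonnegative combination of given positive definite matrices $Q_1,\dots,Q_p$, and

$$\psi(A):=1+\|A^T\|_\infty\sup_M\|(AM^{-1}A^T)^{-1}AM^{-1}\|_\infty .$$

The supremum has to cover the matrices $\tilde Q+X^{-1}S$, so it runs over those nonnegative combinations of the $Q_j$ and of nonnegative diagonal matrices that are positive definite. Our positive results use only $\psi(A)\ge1$.

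**Remark 1** Theorem 12 of [6] takes $w$, $\tilde w$ and $\beta$ "as in Corollary 5" of that paper. We read this as the definition of these objects. If all hypotheses of that corollary are imported too, then $\|S^{-1}\Delta s\|_\infty\le1-\theta$ is assumed. The theorem is then true by Lemma 1 below, but (3) plays no role in it. Also, the definition of $\xi$ in [6] has $\|d+\Delta d\|_2$ in place of $\nu$, whereas formula (39) there uses $\nu$. We follow (39). Our counterexample covers both versions.

## 3 Warm-start Criteria

### 3.1 Conditions on the Step

Everything depends on the relative step $u:=X^{-1}\Delta x$. The positivity criterion in the first lemma is known, see [6, Section 4.1] and compare [10, 11].

**Lemma 1** *We have $(\tilde x,\tilde s)>0$ if and only if $\|u\|_\infty<1$. If $w\in\mathcal N_{-\infty}(\gamma_0,\beta_0)$ and $\|u\|_\infty\le\sqrt{1-\theta}$, then*

$$\tilde w\in\tilde{\mathcal N}_{-\infty}(\gamma,\beta)\qquad\text{and}\qquad\theta\mu\le\tilde\mu\le\mu. \tag{4}$$

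**Proof:** The last block row of (1) reads $\Delta s=-Su$. Hence

$$\tilde x_i=(1+u_i)x_i,\qquad \tilde s_i=(1-u_i)s_i,\qquad \tilde x_i\tilde s_i=(1-u_i^2)x_is_i, \tag{5}$$

which proves the first claim. If $u_i^2\le1-\theta$ for all $i$, then $\theta x_is_i\le\tilde x_i\tilde s_i\le x_is_i$, and summing gives $\theta\mu\le\tilde\mu\le\mu$. Therefore $\tilde x_i\tilde s_i\ge\theta\gamma_0\mu\ge\gamma\tilde\mu$. The residuals are unchanged, so their norm is at most $\eta\beta_0\mu\le\eta\beta\tilde\mu$. □

### 3.2 Sufficient Conditions

Multiplying a Newton system by its own solution is a standard device in interior-point analysis, cf. [9]. Related estimates for other warm-start schemes can be found in Cummins, Santamaria & O'Donoghue [2, Section 4.1] and Harish [5].

**Theorem 2** *Let $w\in\mathcal N_{-\infty}(\gamma_0,\beta_0)$. If $\|Xg\|_2\le\gamma_0\mu\sqrt{1-\theta}$, then (4) holds. In particular, (4) holds if, for some $K\ge\|x\|_2$,*

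$$\mu\ \ge\ \frac{K\|\Delta c\|_\infty+K^2\|\Delta Q\|_\infty}{\gamma_0\sqrt{1-\theta}}. \tag{6}$$

**Proof:** Multiply the first block row of (1) by $\Delta x^T$. The term with $\Delta\lambda$ vanishes because $A\Delta x=0$. Thus

$$\gamma_0\mu\|u\|_2^2\le\sum_{i=1}^n x_is_iu_i^2=-\Delta x^T\Delta s=-\Delta x^T\tilde Q\Delta x-u^TXg\le\|u\|_2\|Xg\|_2 .$$

So $\|u\|_\infty\le\|u\|_2\le\|Xg\|_2/(\gamma_0\mu)$, and Lemma 1 applies. For the second claim, use

$$\|Xg\|_2\le\|x\|_2\|g\|_\infty\le K(\|\Delta c\|_\infty+K\|\Delta Q\|_\infty).\qquad\square$$

It remains to express $K$ by the condition number. The perturbations of $A$ and $\hat c$ below come from Nunez & Freund [7], as adapted in [6, Lemma 7]. In addition, we make the quadratic block annihilate $x$. This is done with a Householder reflection, a device familiar from backward error analysis for symmetric systems, cf. [1].

**Lemma 3** *Every point $w$ with $(x,s)>0$ satisfies*

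$$\rho\,\|x\|_2\le\max\{\nu,\ t,\ \|Qx\|_2\}\qquad\text{and}\qquad\|x\|_2\le\xi\,\mathcal C^2 .$$

**Proof:** Put $r:=\|x\|_2$, $v:=x/r>0$ and $\sigma:=\|Qv\|_2$. If $\sigma=0$, let $Q':=Q$. Otherwise $N:=Q+\sigma I$ is positive definite and $\|Nv\|_2^2=2\sigma\,v^TNv$. With $h:=Nv/\|Nv\|_2$, let

$$Q':=N-\frac{Nvv^TN}{v^TNv}=Q+\sigma(I-2hh^T).$$

The first expression shows that $Q'v=0$ and, by the Cauchy–Schwarz inequality, that $Q'$ is positive semidefinite. The second shows that $\|Q'-Q\|_2=\sigma$. Further, let

$$A':=A-\hat bv^T/r,\qquad c':=\hat c-(t/r)\,v .$$

Then $A'v=0$. Also $v^Tc'\le0$, because $\hat c^Tx\le\hat c^Tx+x^TQx\le t$. Consequently, every vector of the form $s'=c'+Q'x'-A'^T\lambda'$ has $v^Ts'\le0$ and cannot be positive. Hence $(A',\hat b,Q',c')\notin\mathcal L$. Its distance from $\hat d$ is $\max\{\|\hat b\|_2,t,\|Qx\|_2\}/r$, so (2) gives the first inequality.

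The second inequality is clear if $r\le\xi\mathcal C$. Otherwise $r>1$ and $\rho r>\nu+t$, and the first inequality yields

$$\rho^2r^2\le\|Qx\|_2^2\le\nu\,x^TQx\le\nu(t+\nu r)\le\nu^2\xi r .$$

Dividing by $\rho^2r$ finishes the proof. □

The main result follows by inserting these bounds into (6).

**Theorem 4** *Let $w\in\mathcal N_{-\infty}(\gamma_0,\beta_0)$. Each of the following conditions implies $\tilde w\in\tilde{\mathcal N}_{-\infty}(\gamma,\beta)$ and $\theta\mu\le\tilde\mu\le\mu$.*

*(a) With $\xi_*:=\max\{\xi,\ \|Qx\|_2/\nu\}$,*

$$\mu\ \ge\ \frac{2\|\Delta d\|_\infty}{\gamma_0\sqrt{1-\theta}}\;\xi_*^2\,\mathcal C^2 .$$

*(b) With the original $\xi$,*

$$\mu\ \ge\ \frac{\xi\,\mathcal C^2\|\Delta c\|_\infty+\xi^2\mathcal C^4\|\Delta Q\|_\infty}{\gamma_0\sqrt{1-\theta}} .$$

*(c) The original condition (3) holds, and $Q=0$ or $\Delta Q=0$ or $\|x\|_2\le\xi\mathcal C$. Here one may delete the factor $n^{1/2}\psi(A)$ from (3) and replace $1-\theta$ by $\sqrt{1-\theta}$.*

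**Proof:** For $K\ge1$, the numerator in (6) is at most $2K^2\|\Delta d\|_\infty$. By Lemma 3, we may take $K=\xi_*\mathcal C$ or $K=\xi\mathcal C^2$. These choices give (a) and (b).

In (c), the two modifications only lower the threshold, so we assume the modified condition. If $\|x\|_2\le\xi\mathcal C$, take $K=\xi\mathcal C$. If $Q=0$, then $\xi_*=\xi$ and (a) applies. If $\Delta Q=0$, then (b) applies, since $\xi\ge1$. □

The inequality $\|x\|_2\le\xi\mathcal C$ in (c) is formula (39) of [6], where it is claimed for all iterates. Thus (c) proves the original theorem wherever this step of the original argument is valid. By (a), the original theorem holds in general once $\xi$ in (3) is replaced by $\xi_*$.

## 4 A Counterexample

### 4.1 Data & Parameters

Let $n=4$, $m=1$ and $k\ge4$, and denote the unit vectors by $e_i$. Define

$$A:=e_4^T,\qquad b:=1,\qquad z:=\Big(\frac1{2k},\frac1{2k},1,0\Big)^T,\qquad Q:=zz^T,$$

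$$c:=\Big(\frac1{2k^2}-\frac12,\ \frac1{2k^2}-\frac12,\ -\frac1k,\ 0\Big)^T,$$

and let $w$ be given by

$$x:=(k^2,k^2,k^{-1},1)^T,\qquad\lambda:=0,\qquad s:=(k^{-2},k^{-2},k,1)^T .$$

From $Qx=(k+k^{-1})z$ we get $r_b=0$ and $r_c=e_4$. Hence $\hat b=1$ and $\hat c=c+e_4=s-Qx$. Replacing $\lambda$ by $-1$ removes the residual, so $d\in\mathcal L$ as well.

All products $x_is_i$ equal $1$, so $\mu=1$. We take $w$ itself as the starting point, and then $w\in\mathcal N_{-\infty}(\gamma_0,\beta_0)$.

**Lemma 5** *For these data, $\xi\le5$ and $\mathcal C\le16k$.*

**Proof:** We have $t=x^Ts=4$ and $1\le\nu\le2$, so $\xi\le5$. It suffices to show that every $d'=(A',b',Q',c')$ with $\|d'-\hat d\|_2\le\delta:=1/(8k)$ lies in $\mathcal L$, for then $\rho\ge\delta$.

Let $a:=(1,1,2k,0)^T$. Since $Aa=0$ and $\|a\|_2\le2k+1$,

$$|b'-A'a-1|\le\delta(2k+2)\le\tfrac5{16},\qquad|A'e_4-1|\le\delta\le\tfrac1{32}.$$

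Hence $y:=(b'-A'a)/(A'e_4)$ satisfies $0<y<2$. The vector $x':=a+ye_4$ is positive, with $A'x'=b'$ and $\|x'\|_2\le2k+3$.

As $z^Tx'\ge2k$, we have $Qx'+\hat c\ge2kz+\hat c$ componentwise, and every component on the right is at least $1/2$. The vector $s':=Q'x'+c'$ differs from $Qx'+\hat c$ by at most $\delta(2k+4)\le3/8$ in norm. So $s'>0$, and the point $(x',0,s')$ shows $d'\in\mathcal L$. □

### 4.2 Results

With $\kappa:=32/\gamma$, consider the two perturbations

$$\Delta Q=k^{-4}\operatorname{diag}(\kappa,1,1,1),\qquad\Delta c=0, \tag{7}$$

$$\Delta Q=0,\qquad\Delta c=2k^{-2}e_1. \tag{8}$$

For (7), the matrix $\tilde Q$ is positive definite, so the setting of [6] applies with $p=1$ and $Q_1=\tilde Q$. Every matrix $M$ in the definition of $\psi(A)$ is then block diagonal, with blocks of sizes three and one. This gives $(AM^{-1}A^T)^{-1}AM^{-1}=A$ and $\psi(A)=2$.

**Theorem 6** *Let $0<\gamma<\gamma_0<1$ and $\beta_0\ge1$ be arbitrary, and take the data of Section 4.1. For both (7) and (8), we have $\tilde w\notin\tilde{\mathcal N}_{-\infty}(\gamma,\beta)$. Nevertheless, (7) satisfies condition (3) whenever*

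$$k\ge\frac{1280}{\sqrt{\gamma(\gamma_0-\gamma)}} .$$

*Moreover, neither exponent of $\mathcal C$ in Theorem 4(b) can be lowered, even if the threshold is multiplied by a constant depending on $n$, $A$, $\gamma$ and $\gamma_0$.*

**Proof:** Suppose $\tilde w\in\tilde{\mathcal N}_{-\infty}(\gamma,\beta)$, so that $\|u\|_\infty<1$. The first block row of (1) can be written as

$$\Delta s=Q\Delta x-A^T\Delta\lambda+\Delta Q\tilde x+\Delta c .$$

The first two components of $Q\Delta x-A^T\Delta\lambda$ are equal. Subtracting the second equation from the first and using $\Delta s=-Su$, we obtain

$$u_2-u_1=k^2(e_1-e_2)^T(\Delta Q\tilde x+\Delta c).$$

For (8), this says $u_2-u_1=2$, which is impossible. For (7), it says $u_2-u_1=\kappa(1+u_1)-(1+u_2)$, that is,

$$(\kappa+1)(1+u_1)=2(1+u_2)<4 .$$

By (5), it follows that $\tilde x_1\tilde s_1=(1+u_1)(1-u_1)<8/\kappa=\gamma/4$. On the other hand, $A\Delta x=0$ gives $u_4=0$, so $\tilde x_4\tilde s_4=1$ and $\tilde\mu>1/4$. Hence $\tilde x_1\tilde s_1<\gamma\tilde\mu$, a contradiction.

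By Lemma 5, the right-hand side of (3) for the perturbation (7) is at most

$$\frac{2\kappa k^{-4}}{\gamma_0-\gamma}\cdot2\cdot2\cdot(80k)^2=\frac{1280^2}{\gamma(\gamma_0-\gamma)\,k^2}.$$

For the stated values of $k$, this is at most $1=\mu$.

Finally, let $k\to\infty$. Then $\mu=1$ and $\xi\le5$ throughout. For (7), we have $\mathcal C^q\|\Delta Q\|_\infty\to0$ if $q<4$. For (8), we have $\mathcal C^q\|\Delta c\|_\infty\to0$ if $q<2$. A threshold with a smaller exponent would therefore be met for large $k$, although the warm start fails. □

Since $\|d+\Delta d\|_2\ge1$, the other version of $\xi$ from Remark 1 is also at most $5$, and the same estimates apply to it.

**Remark 2** For $k>80$, the example has $\|x\|_2>k^2>\xi\mathcal C$. So Lemma 7, Corollary 8 and formula (39) of [6] fail as well. The proof of that lemma shows that the perturbed dual constraints have no strict solution for one particular vector $x$, and concludes that they have none at all. But $x$ is a variable of the dual problem. The standard certificate of dual infeasibility also lies in the kernel of the quadratic block (see e.g. [2, Section 2.1]). Enforcing this costs the term $\|Qx\|_2$ in our Lemma 3.

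## 5 An Application: Multicriteria Optimization

The algorithm of [6] tests each warm-start point after computing it, so it does not depend on (3). Theorem 2 provides an admissible change of weights before any linear system is solved.

**Corollary 7** *Let $f_1,f_2$ be convex quadratic functions, and let $\omega,\ \omega+\Delta\omega\in[0,1]$. Suppose that $w\in\mathcal N_{-\infty}(\gamma_0,\beta_0)$ for the objective function $\omega f_1+(1-\omega)f_2$, and that*

$$|\Delta\omega|\;\big\|X\big(\nabla f_1(x)-\nabla f_2(x)\big)\big\|_2\le\gamma_0\mu\sqrt{1-\theta}.$$

*Then the warm-start point for the weight $\omega+\Delta\omega$ satisfies (4).*

**Proof:** Both weighted objective functions are convex, and $g=\Delta\omega\,(\nabla f_1(x)-\nabla f_2(x))$. Apply Theorem 2. □
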